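# Optimal Approximation of Column Sparse Robust PCA by Iterated Shape Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Shape Interaction (RSI) first removes corrupted columns by column sparse robust PCA, and then segments the rest with the shape interaction matrix (SIM). We ask how well the underlying rank minimization can be solved when nothing is assumed about the data. Suppose that $m$ of the $n$ columns of a rational matrix have rank $d$. We give a deterministic polynomial time algorithm that finds at least $m-\sqrt n$ columns of rank $O(n^{1/4+\varepsilon})\,d$. The exponent $1/4$ is optimal under the hypergraph Dense versus Random conjecture. The algorithm also finds exactly $m$ columns of rank $O(n^{3/11+\varepsilon})\,d$. The best previous factor was about $\sqrt n$, which is a barrier for all algorithms that only query ranks. We obtain corresponding guarantees for low rank representation with equal diagonal blocks. The main tool is a shape interaction between subspaces that are sampled from the rows of the SIM.

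## 1 Introduction

Low rank representation (LRR) [2] segments data drawn from a union of subspaces. Wei and Lin [1] proved that for clean data its solution is the SIM [3] and its optimal value is the rank of the data. They deduced that LRR with a clean dictionary reduces to column sparse robust PCA (CSRPCA), which splits the data into a low rank part and a column sparse part. With a budget on the number $\|E\|_{2,0}$ of corrupted columns, this problem is

$$\operatorname{opt}(m)=\min_{D,E}\ \operatorname{rank}(D),\qquad \text{s.t.}\quad X=D+E,\quad \|E\|_{2,0}\le n-m. \tag{1}$$

Equivalently, one seeks $m$ columns of $X$ of least rank.

Recovery guarantees for (1) rest on assumptions such as incoherence [4], general position [5, 8], random perturbations [6], or a good inlier distribution [7]. For arbitrary data, the best approximation factor that we know of is $O(\sqrt{n\log n})$. It follows from work of Svitkina and Fleischer [9] and uses only the submodularity of rank. Their lower bound shows that such methods cannot do much better.

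A better factor is known when every column has boundedly many nonzero entries. Rank is then proportional to the number of rows touched, so (1) becomes a Minimum $k$-Union problem. Chlamtáč, Dinitz and Makarychev [10] approximate that problem within $n^{1/4+\varepsilon}$ and give evidence that this is optimal. Their algorithm walks along the supports of the columns. A dense matrix has no such supports, and it was not known which exponent between $1/4$ and $1/2$ governs (1).

### Our Contributions

We show that the SIM can take the place of the supports.

1. For every rational matrix we find at least $m-\sqrt n$ columns of rank $O(n^{1/4+\varepsilon})\operatorname{opt}(m)$. We also find exactly $m$ columns of rank $O(n^{3/11+\varepsilon})\operatorname{opt}(m)$ (Theorem 4.2). Neither factor depends on the conditioning or the bit length of the data.
2. We approximate LRR with $k$ equal diagonal blocks within $O(n^{1/4+\varepsilon})$ when $k\le\sqrt n$, and within $O(n^{3/11+\varepsilon})$ for all $k$ (Theorem 4.3). The subspaces need not be independent.
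3. The exponent $1/4$ in the first result is optimal under the conjecture of [10] (Theorem 5.1).

Section 2 recalls the background. Section 3 shows how shape interaction concentrates the clean columns. Section 4 gives the algorithm, Section 5 the lower bound, and Section 6 the conclusions.

## 2 Review of CSRPCA and Shape Interaction

### 2.1 The Low Rank Criterion

Let $X$ be a rational matrix with $n$ columns. After deleting redundant rows, it has $r\le n$ rows and rank $r$. We identify columns with their indices, write $\operatorname{rank}(T)$ for the rank of a set $T$ of columns, and denote the transpose by $'$. If $X=U\Sigma V'$ is the skinny SVD, then $SIM(X)=VV'$.

**Theorem 2.1** (Wei and Lin [1]). *The problem $\min\|Z\|_*$ s.t. $X=XZ$ has the unique solution $SIM(X)$ and the optimal value $\operatorname{rank}(X)$.*

Feng et al. [12] proposed to constrain $Z$ to be block diagonal. Suppose that $k$ divides $n$, and require $k$ blocks of equal size, up to a permutation of the columns. By Theorem 2.1 the optimal value becomes

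$$\operatorname{seg}(k)=\min\sum_{i=1}^k\operatorname{rank}(T_i), \tag{2}$$

where the minimum is over partitions of the columns into sets of size $n/k$.

### 2.2 Penalized CSRPCA

Problem (1) becomes tractable when the budget is replaced by a penalty, because $\theta\operatorname{rank}(T)-w(T)$ is submodular. Here $w(T)=\sum_{x\in T}w_x$. We use the following form of this fact.

**Theorem 2.2** (Edmonds [13]; Grötschel, Lovász and Schrijver [14]). *Given $n$ rational vectors, rational weights $w\ge0$ and a rational $\theta>0$, one can compute in polynomial time either*

* *a set $T$ with $w(T)>\theta\operatorname{rank}(T)$, or, if there is none,*
* *a distribution on at most $n+1$ linearly independent sets $I$ such that $\Pr(x\in I)=w_x/\theta$ for every $x$.*

A single penalized problem can miss the clean columns entirely. Our algorithm looks for weights under which it cannot miss them.

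### 2.3 Related Techniques

The whitening in Lemma 3.1 is an approximate form of radial isotropic position [15, 16] and of its version for subspaces [17]. Hardt and Moitra [5] connected this position to subspace recovery. Ji et al. [18] proposed normalizing the SIM and raising its entries to a power. The strategy of guessing a few elements in order to increase the density of a hidden set comes from the log-density method [10, 11]. The main new ingredient is the span step of Section 3.4.

## 3 Relationship between CSRPCA and Shape Interaction

### 3.1 Three Lemmas

Write $\Pi_V$ for the orthogonal projector onto $V$. An *independent family* is a list of subspaces spanned by disjoint subsets of a linearly independent set of columns.

**Lemma 3.1.** *Given an explicit rational distribution on independent families $(V_i)$, one can compute in polynomial time an invertible rational matrix $G$ with $\mathbb E\sum_i\Pi_{GV_i}\preceq2I$.*

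**Proof:** Add one subspace to each family so that the family spans $\mathbb R^r$. This only increases the sum. Let $C_i$ be the matrix of columns spanning $V_i$, and let $C=[C_1,C_2,\dots]$, which is invertible. Define

$$\Psi(G)=\mathbb E\Big[\sum_i\ln\det(C_i'G'GC_i)-\ln\det(C'G'GC)\Big].$$

Fischer's inequality gives $\Psi\ge0$, and $\Psi(I)$ is polynomial in the input size.

Start from $G=I$ and let $M=\mathbb E\sum_i\Pi_{GV_i}$. Suppose that $M\not\preceq2I$. Since $\operatorname{tr}M=r$, rounding an approximate top eigenvector to $O(\log 2r)$ bits per entry gives a nonzero $z$ with $z'Mz\ge\frac32z'z$. Put $\hat z=z/\|z\|$ and replace $G$ by $(I-\frac14\hat z\hat z')G$.

The $i$-th determinant is multiplied by $1-\frac7{16}\|\Pi_{GV_i}\hat z\|^2$, and the last determinant by $\frac9{16}$. So $\Psi$ changes by at most
$$-\tfrac{21}{32}+\ln\tfrac{16}9<-0.08.$$
There are therefore polynomially many updates. The matrix $G$ is their product, so it has polynomial bit size. $\Box$

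The next lemma finds a direction that is close to many of the subspaces that meet an unknown subspace $S$. Fix an integer $q\ge1$. Given orthogonal projectors $\Pi_1,\Pi_2,\dots$ on $\mathbb R^r$, a *probe* is a nonzero vector $\Pi_{i_t}\cdots\Pi_{i_1}e$, where $0\le t<q$ and $e$ is a coordinate vector.

**Lemma 3.2.** *Let $\dim S\le d$ and $c_i\ge0$, and suppose that $\sum_ic_i\dim(S\cap\operatorname{range}\Pi_i)\ge J>0$. Then some probe $z$ satisfies*

$$\sum_ic_i\|\Pi_iz\|^2\ge\frac{J}{d\,n^{1/q}}\|z\|^2.$$

**Proof:** Let $\Phi(H)=\sum_ic_i\Pi_iH\Pi_i$. This map preserves the semidefinite order. Each map $H\mapsto\Pi_iH\Pi_i$ is an orthogonal projection for the trace inner product. So $\Phi$ is also self-adjoint with nonnegative eigenvalues.

Let $P=\Pi_S$ and $d_0=\dim S=\|P\|_F^2\ge1$. The matrix $P\Pi_iP$ is the identity on $S\cap\operatorname{range}\Pi_i$. Hence
$$\langle P,\Phi(P)\rangle=\sum_ic_i\|P\Pi_iP\|_F^2\ge J.$$
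Put $\tau_t=\operatorname{tr}\Phi^t(I)$. Monotonicity of $\Phi$, followed by Jensen's inequality on its spectrum, gives

$$\tau_t\ge\langle P,\Phi^t(P)\rangle\ge d_0(J/d_0)^t\ge(J/d)^t.$$

As $\tau_0=r\le n$, some $t<q$ has $\tau_{t+1}/\tau_t\ge(J/d)n^{-1/q}$.

Now sum over all expressions $z=\Pi_{i_t}\cdots\Pi_{i_1}e$ with weights $c_{i_1}\cdots c_{i_t}$. The weighted sum of $\|z\|^2$ is $\tau_t$, and that of $\sum_ic_i\|\Pi_iz\|^2$ is $\tau_{t+1}$. Some nonzero $z$ attains at least the ratio of these sums. $\Box$

The list of probes does not depend on $S$ or on the $c_i$, so an algorithm can try all of them.

**Lemma 3.3.** *Let $\varphi:Y\to[0,1]$ have sum at most $W$ on $Y$ and sum at least $a>0$ on $Y\cap B$. Then some level set $Y^+=\{y:\varphi(y)\ge\tau\}$ satisfies $|Y^+\cap B|\ge a/2$ and $|Y^+\cap B|\ge a|Y^+|/(2W)$.*

**Proof:** For $\tau$ uniform in $(0,1]$, the expectation of $|Y^+\cap B|-a/2-a|Y^+|/(2W)$ is nonnegative. $\Box$

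### 3.2 Pieces and Rich Sets

From here through Proposition 4.1, the matrix has at most $n$ columns, none of them zero. It contains an unknown set $A$ of $m$ *clean* columns whose span $S$ has dimension at most $d$. The integers $m$ and $d$ and a target factor $Q\in\mathbb N$ are given. Put

$$\theta=\frac m{Qd},\qquad L=\lceil\log_2(3n(n+1))\rceil,\qquad h=32Ln^{1/q}.$$

A *piece* is a set $T$ with
$$|T|>\theta\operatorname{rank}(T)\qquad\text{and}\qquad\operatorname{rank}(T)\le Qd.$$
We will assemble the solution from pieces. If $\theta<1$, any single column is a piece. So we assume $m\ge Qd$.

To *test* a weight vector $w$ with entries in $[0,1]$, apply Theorem 2.2 with the threshold
$$\theta_w=\frac{\max(m,\|w\|_1)}{Qd}.$$
Any set $T$ that is returned is a piece, since $|T|\ge w(T)>\theta\operatorname{rank}(T)$ and $\operatorname{rank}(T)<\|w\|_1/\theta_w\le Qd$. A set of columns is tested through its indicator vector.

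For $B\subseteq A$ and $\sigma,\beta>0$, call a set $Y$ *$(\sigma,\beta)$-rich in $B$* if

$$|Y\cap B|\ge\frac{\sigma m}Q\qquad\text{and}\qquad|Y\cap B|\ge\frac{\beta|Y|}Q.$$

Thus $\sigma$ measures the number of clean columns in $Y$, and $\beta$ measures their proportion. The set of all columns is $(Q,mQ/n)$-rich in $A$.

Write $s(Y)=\max(m,|Y|)$. A rich set satisfies

$$|Y\cap B|\ge\min(\sigma,\beta)\,\frac{s(Y)}Q. \tag{3}$$

**Lemma 3.4.** *If $Y$ is $(\sigma,\beta)$-rich in some $B\subseteq A$ with $\sigma,\beta>1$, then testing $Y$ returns a piece.*

**Proof:** By (3), $|Y\cap B|>\frac{s(Y)}{Qd}\,d\ge\frac{s(Y)}{Qd}\operatorname{rank}(Y\cap B)$. So the first alternative of Theorem 2.2 holds. $\Box$

Our task is to raise $\beta$ above $1$ before $\sigma$ falls to $1$.

### 3.3 Interaction between Columns

Suppose that testing $Y_0$ returns no piece. The test then gives a random independent set that contains each $x\in Y_0$ with probability $Qd/s(Y_0)$. Apply Lemma 3.1 to the lines spanned by its elements, and put $u_x=Gx/\|Gx\|$. Then

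$$\sum_{x\in Y_0}u_xu_x'\preceq\ell_0I,\qquad\ell_0=\frac{2s(Y_0)}{Qd}.$$

The *kernel* of $Y_0$ is the matrix $K_0(y,x)=(u_y'u_x)^2$ for $x,y\in Y_0$. It is rational and symmetric, its entries lie in $[0,1]$, and its row sums are at most $\ell_0$. When the $u_x$ are exactly isotropic, $K_0$ is proportional to the entrywise square of their SIM.

A *row step* from $Y_0$ outputs all level sets of all rows of $K_0$.

**Lemma 3.5.** *Let $Y_0$ be $(\sigma_0,\beta_0)$-rich in $A$ with $\beta_0\le\sigma_0$, and suppose that its test returns no piece. Put $c_0=|Y_0\cap A|$ and*

$$B=\Big\{y\in Y_0\cap A:\ \sum_{x\in Y_0\cap A}K_0(y,x)\ge\frac{c_0}{2d}\Big\}.$$

*Then $Y_0$ is $(\sigma_0/2,\beta_0/2)$-rich in $B$. Moreover, some output of the row step is $\big(\frac{\sigma_0}{4d},\frac{\beta_0Q}8\big)$-rich in $A$.*

**Proof:** Let $M=\sum_{x\in Y_0\cap A}u_xu_x'$, with pseudoinverse $M^\dagger$. Then
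$$\sum_{y\in Y_0\cap A}u_y'M^\dagger u_y=\operatorname{rank}(M)\le d.$$
So at least $c_0/2$ of the terms are at most $2d/c_0$. By the Cauchy–Schwarz inequality, $(u_y'Mu_y)(u_y'M^\dagger u_y)\ge1$. The corresponding $y$ therefore lie in $B$, which proves the first claim.

Apply Lemma 3.3 to the row of any $y\in B$, with the set $A$, with $a=c_0/(2d)$ and with $W=\ell_0$. The resulting level set has at least $c_0/(4d)$ clean columns. Their proportion is at least $c_0Q/(8s(Y_0))$, which is at least $\beta_0/8$ by (3). $\Box$

### 3.4 Interaction between Spans

A row step may keep only a fraction $1/(4d)$ of the clean columns, which is too costly when $d>Q$. The reason is that one column sees only one of the $d$ dimensions of $S$.

We therefore label each column $y$ by a subspace $V_y$, spanned by columns sampled from its row of the kernel. For $y\in B$ this label meets $S$ in many dimensions on average. We then keep the columns whose labels are close to a probe. The labels may share columns freely, because the set that we keep consists of the $y$ themselves.

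**Lemma 3.6** (span step). *In the setting of Lemma 3.5, assume also that $\beta_0\ge1/Q$. Given $K_0$ and $Y\subseteq Y_0$, one can compute either a piece or a list of $n^{O(q)}$ subsets of $Y$ with the following property. If $Y$ is $(\sigma,\beta)$-rich in $B$ and $\beta\le\sigma$, then some member of the list is*

$$\Big(\sigma\cdot\frac{\min(1,\sigma_0/d)}h,\ \ \beta\cdot\frac{\beta_0Q}h\Big)\text{-rich in }B.$$

*The computation does not use $A$, $B$ or the richness parameters. It takes $n^{O(q)}$ times a polynomial in the input size.*

**Proof:** Put $\ell=\min(\ell_0,m)\ge1$ and $K=(\ell/\ell_0)K_0$, extended by zero outside $Y_0$. The row and column sums of $K$ are at most $\ell$. Each row $y\in B$ has mass at least $j=\ell c_0/(2d\ell_0)$ on $A$. We have

$$\frac j\ell\ge\frac{\beta_0}4,\qquad\frac{jQ}m\ge\frac14\min\Big(1,\frac{\sigma_0}d\Big). \tag{4}$$

The first inequality is (3) for $Y_0$. For the second, if $\ell=\ell_0$ then $jQ/m\ge\sigma_0/(2d)$. If $\ell=m$, the first inequality gives $jQ/m\ge\beta_0Q/4\ge1/4$.

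*Grouping the rows.* Let $N=\lceil\ell s(Y)/m\rceil$. Then $N\le n$ and $N\le2\ell s(Y)/m$.

For $y\in Y$, let $v_y$ be the row $K(y,\cdot)$ with the extra coordinate $\sum_xK(y,x)/m$. All coordinates of $v_y$ lie in $[0,1]$, and all coordinates of $\sum_{y\in Y}v_y$ are at most $N$. Assign the elements of $Y$ independently and uniformly to groups $F_1,\dots,F_N$. Then

$$\mathbb E\sum_{f,i}\ \prod_{y\in F_f}(1+v_{y,i})=N\sum_i\prod_{y\in Y}\Big(1+\frac{v_{y,i}}N\Big)\le3n(n+1).$$

The method of conditional expectations finds an assignment that meets this bound. Since $1+v\ge2^v$ on $[0,1]$, every coordinate of every sum $\sum_{y\in F_f}v_y$ is then at most $L$. Thus

$$w^f=\frac1L\sum_{y\in F_f}K(y,\cdot)$$

has entries in $[0,1]$ and total weight at most $m$.

*Sampling the labels.* Test each $w^f$, and stop if a piece is returned. Otherwise $w^f(T)\le\theta\operatorname{rank}(T)$ for all $f$ and $T$.

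Fix $f$. Regard each pair $(y,x)$ with $y\in F_f$ as a copy of the vector $x$, with weight $K(y,x)/L$. Every set of pairs has weight at most $\theta$ times its rank. So Theorem 2.2 gives a random independent set $I_f$ of pairs with

$$\Pr\big((y,x)\in I_f\big)=\frac{K(y,x)}{L\theta}.$$

For $y\in F_f$ let $V_y=\operatorname{span}\{x:(y,x)\in I_f\}$. Then $(V_y)_{y\in F_f}$ is an independent family. The clean columns chosen for $V_y$ are linearly independent, so

$$\mathbb E\dim(V_y\cap S)\ge\frac j{L\theta}\qquad\text{for }y\in Y\cap B. \tag{5}$$

*Whitening the labels.* Apply Lemma 3.1 to the family of a uniformly random group. This gives a new matrix $G$ with $\sum_{y\in Y}\mathbb E\,\Pi_{GV_y}\preceq2NI$.

Only $n^{O(1)}$ projectors occur in this sum. For each probe $z$ of these projectors, define

$$\varphi_z(y)=\frac{\mathbb E\|\Pi_{GV_y}z\|^2}{\|z\|^2}\in[0,1].$$

The list consists of all level sets of all the functions $\varphi_z$.

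*Finding a rich member.* For every $z$, the sum of $\varphi_z$ on $Y$ is at most $2N$, and hence at most $W=4\ell s(Y)/m$.

Let $c=|Y\cap B|$. Apply Lemma 3.2 to $GS$. Give each outcome of $\Pi_{GV_y}$ its probability as weight if $y\in Y\cap B$, and weight zero otherwise. By (5) we may take $J=cj/(L\theta)$. So for some probe $z$, the sum of $\varphi_z$ on $Y\cap B$ is at least

$$a=\frac{cj}{L\theta d\,n^{1/q}}=\frac{c}{Ln^{1/q}}\cdot\frac{jQ}m.$$

Lemma 3.3 and (4) now give a level set $Y^+$ with

$$|Y^+\cap B|\ge\frac{c\,\min(1,\sigma_0/d)}{8Ln^{1/q}},\qquad
\frac{|Y^+\cap B|}{|Y^+|}\ge\frac c{s(Y)}\cdot\frac j\ell\cdot\frac Q{8Ln^{1/q}}\ge\frac c{s(Y)}\cdot\frac{\beta_0Q}h.$$

Finally, $c\ge\sigma m/Q$, and $c/s(Y)\ge\beta/Q$ by (3). $\Box$

## 4 ISI: an Iterated Version of RSI

RSI applies CSRPCA once and then forms one SIM. Iterated Shape Interaction (ISI) alternates between the two operations.

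> **Algorithm 1: Iterated Shape Interaction**
>
> **Input:** a matrix with at most $n$ columns, none of them zero, and integers $m,d,Q,q$.
>
> 1. If $m<Qd$, return a single column.
> 2. Starting from the set of all columns, generate every set reachable by at most two row steps. Call these sets *roots*.
> 3. From each root $Y_0$, generate every set reachable by at most $q$ span steps, always using the kernel of $Y_0$.
> 4. Test each set when it is generated. Stop as soon as any test returns a piece, including a test inside a span step.
>
> **Output:** a piece, or "fail".

The running time is $n^{O(q^2)}$ times a polynomial in the input size. Bit lengths do not accumulate, because each step starts from a set of original columns and the kernel of one root.

**Proposition 4.1.** *Suppose that some $m$ columns have rank at most $d$. Algorithm 1 returns a piece if either*

1. *$Q\ge hn^{1/4}$ and $mQ^2\ge h^2n$, or*
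2. *$Q\ge hn^{3/11}$.*

**Proof:** Assume that $m\ge Qd$ and that no test returns a piece. By Lemma 3.4, it suffices to exhibit a generated set whose two richness parameters both exceed $1$.

*Case 1.* Take the root consisting of all columns, with $\sigma_0=Q$ and $\beta_0=mQ/n\le\sigma_0$. Put $\Lambda=h\max(1,d/Q)$.

By assumption $mQ^2\ge h^2n$. Since $m\ge Qd$ and $Q^4\ge h^2n$, we also have $mQ^2\ge Q^3d\ge h^2nd/Q$. Therefore

$$\beta_0Q\ge h\Lambda. \tag{6}$$

In particular $\beta_0\ge1/Q$. By Lemma 3.6 and (6), a span step divides $\sigma$ by at most $\Lambda$ and multiplies $\beta$ by at least $\Lambda$. By Lemma 3.5, some set generated after $i$ steps is thus

$$\Big(\frac Q{2\Lambda^i},\ \frac{\beta_0\Lambda^i}2\Big)\text{-rich in }B,$$

provided that the second parameter was at most the first before each step.

Let $t$ be the least nonnegative integer with $\beta_0\Lambda^t/2>1$. Since $\beta_0\ge1/n$ and $\Lambda\ge32n^{1/q}$, we have $t\le q$.

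If $t=0$, then $Q/2\ge\beta_0/2>1$ and we are done. Otherwise $\Lambda^{t-1}\le2/\beta_0$, and (6) gives

$$\frac Q{2\Lambda^t}\ge\frac{\beta_0Q}{4\Lambda}\ge\frac h4>1.$$

So the proviso holds for all $i<t$, and both parameters exceed $1$ at $i=t$.

*Case 2.* By Case 1 we may assume $mQ^2<h^2n$. Put $\eta=n^{1/11}$, so that $Q\ge h\eta^3$. Then
$$d\le\frac mQ<\frac{h^2n}{Q^3}\le\frac{\eta^2}h.$$
One row step gives a root that is $(\sigma_1,\beta_1)$-rich in $A$, where

$$\sigma_1=\frac Q{4d}\ge\frac{h^2\eta}4>1,\qquad\beta_1=\frac{mQ^2}{8n}\ge\frac{Q^3d}{8n}\ge\frac{h^4d}{8Q}.$$

If $\beta_1>1$ we are done. So assume $\beta_1\le1<\sigma_1$.

If $d\le\sqrt Q/5$, take a second row step. It gives the parameters $Q/(16d^2)>1$ and $\beta_1Q/8\ge h^4/64>1$.

If $d>\sqrt Q/5$, then $\beta_1\ge h^4/(40\sqrt Q)\ge1/Q$. Take one span step from this root. By Lemmas 3.5 and 3.6, it gives the parameters

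$$\frac{\sigma_1}{2h}\min\Big(1,\frac{\sigma_1}d\Big)\ge\min\Big(\frac{h\eta}8,\frac{h^4}{32}\Big)>1
\qquad\text{and}\qquad
\frac{\beta_1^2Q}{2h}\ge\frac{h^7}{3200}>1.\qquad\Box$$

We can now prove the main result. Implied constants in approximation factors depend only on $\varepsilon$.

**Theorem 4.2.** *For every $\varepsilon\in(0,1)$ there is a deterministic algorithm that, given a rational matrix with $n$ columns and an integer $m\le n$, returns*

**(a)** *at least $m-\sqrt n$ columns of rank $O(n^{1/4+\varepsilon})\operatorname{opt}(m)$, and*

**(b)** *exactly $m$ columns of rank $O(n^{3/11+\varepsilon})\operatorname{opt}(m)$.*

*Its running time is $n^{O(1/\varepsilon^2)}$ times a polynomial in the input size.*

**Proof:** Keep the zero columns first. If there are at least $m$ of them, we are done. Otherwise run the following procedure for each $d=1,\dots,r$, discard the runs that fail, and return the result of least rank. We analyze the run with $d=\operatorname{opt}(m)$.

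Let $q=\lceil2/\varepsilon\rceil$. Take $Q=\lceil hn^{1/4}\rceil$ for (a), and $Q=\lceil hn^{3/11}\rceil$ for (b).

Suppose that $m-\mu$ columns have been kept. The remaining columns include at least $\mu$ columns of an optimal set, so some $\mu$ of them have rank at most $d$. Run Algorithm 1 on the remaining columns, with $\mu$ in place of $m$. By Proposition 4.1 it returns a piece $T$ whenever $\mu\ge\sqrt n$ in (a), and whenever $\mu\ge1$ in (b). We stop when $\mu$ falls below this bound.

If $|T|\ge\mu$, keep $\mu$ columns of $T$ and stop. This adds at most $Qd$ to the rank. Otherwise keep all of $T$ and continue. This adds less than

$$Qd\,\frac{|T|}\mu\le Qd\sum_{i=\mu-|T|+1}^{\mu}\frac1i.$$

The ranges of summation in different rounds are disjoint. So the total rank is at most $Qd(2+\ln n)$. Since $h(2+\ln n)=O(n^\varepsilon)$, both claims follow. $\Box$

### Application to Segmentation

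**Theorem 4.3.** *For every fixed $\varepsilon>0$, problem (2) can be approximated in deterministic polynomial time within $O(n^{1/4+\varepsilon})$ if $k\le\sqrt n$, and within $O(n^{3/11+\varepsilon})$ for every $k$. All output groups have exactly $n/k$ columns.*

**Proof:** Let $m=n/k$, and suppose that $im$ columns remain, with $i\ge2$. Restrict an optimal partition to these columns. Order its nonempty parts by increasing ratio of rank to size.

The shortest prefix with at least $2m$ columns has fewer than $3m$ columns. The sum of its ranks, divided by its size, is at most $\operatorname{seg}(k)/(im)$. So some $2m$ of the remaining columns have rank at most $3\operatorname{seg}(k)/i$.

Apply Theorem 4.2 with target $2m$ and accuracy $\varepsilon/2$. Use (a) if $k\le\sqrt n$, in which case $2m-\sqrt n\ge m$, and use (b) otherwise. Make $m$ of the returned columns the next group.

The last group has rank at most $\operatorname{rank}(X)\le\operatorname{seg}(k)$. Summing over $i$ costs a factor $O(\log k)$, which is absorbed in $n^{\varepsilon/2}$. $\Box$

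By Theorem 2.1, the SIMs of the output groups form a block diagonal representation whose nuclear norm satisfies the same bound.

## 5 Optimality of the Exponent

We use the following special case of the hypergraph Dense versus Random conjecture of [10]. The random hypergraph has log-density $1$, and the dense part has log-density $1-2\delta$.

**Conjecture.** *Fix $t\ge3$ and $0<\delta<1/2$. No polynomial time algorithm on $t$-uniform hypergraphs with $\nu$ vertices does both of the following:*

* *it accepts whenever some $\lceil\sqrt\nu\rceil$ vertices span at least $\nu^{1-\delta}$ edges;*
* *it rejects with probability $1-o(1)$ when each edge is present independently with probability $p=\nu^{2-t}$.*

The reduction below adapts the Minimum $k$-Union lower bound of [10].

**Theorem 5.1.** *Assume the conjecture, and fix $0<\varepsilon<1/4$. No polynomial time algorithm always returns at least $m-\sqrt n$ columns of rank $O(n^{1/4-\varepsilon})\operatorname{opt}(m)$. This holds even for matrices with entries in $\{0,1\}$.*

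**Proof:** Suppose that such an algorithm exists. Take $\delta=\varepsilon$ and choose $t$ with $\delta(t-1)\ge2$. Put $m_0=\lceil\nu^{1-\delta}\rceil$ and $b=\lceil4\nu^{2\delta}\rceil$.

Given a hypergraph, reject if it has fewer than $m_0$ edges. Accept if it has more than $\nu^2$ edges, which has probability $o(1)$ in the random case.

Otherwise let $X$ consist of $b$ copies of the incidence vector of each edge, and let $m=bm_0$. Then $n\le b\nu^2$, so $\sqrt n\le m/2$. The algorithm's output therefore contains at least $m_0/2$ distinct edges. Accept if and only if its rank is less than $m_0/(4t)$.

In the dense case $\operatorname{opt}(m)\le\lceil\sqrt\nu\rceil$. The output has rank
$$O\big(\nu^{(2+2\delta)(1/4-\varepsilon)+1/2}\big)=O\big(\nu^{1-3\varepsilon/2}\big)=o(m_0).$$
So we accept when $\nu$ is large.

In the random case, let $1\le v\le m_0/4$. Then $v^{t-1}p\le\nu^{1-\delta(t-1)}\le1/\nu$. The probability that some $v$ vertices span at least $2v$ edges is at most

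$$\nu^v\binom{v^t}{2v}p^{2v}\le\nu^v\Big(\frac e{2\nu}\Big)^{2v}\le\Big(\frac2\nu\Big)^v.$$

The sum over $v$ is $o(1)$. So with probability $1-o(1)$, any $m_0/2$ or more edges cover more than $m_0/4$ vertices.

From such a set of edges, repeatedly select an edge that covers a new vertex. More than $m_0/(4t)$ edges are selected, and their incidence vectors are linearly independent. So we reject. $\Box$

The numerical entries of $X$ are essential to Theorem 4.2. Svitkina and Fleischer [9] show that polynomially many value queries cannot achieve a factor $o(\sqrt{n/\log n})$ for submodular minimization under a cardinality bound, even if only half of the required elements are returned. Their hard functions are $\min(|T|,a)$ and $\min(b+|T\setminus R|,|T|,a)$ for a hidden set $R$. These are the rank functions of generic vectors in $\mathbb R^a$, without and with the columns in $R$ confined to a $b$-dimensional subspace.

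## 6 Conclusions

We have shown that alternating penalized CSRPCA with shape interaction approximates the low rank criterion on arbitrary data. If $\sqrt n$ additional columns may be discarded, the approximation exponent is $1/4$. Under the Dense versus Random conjecture this is optimal, so general matrices have the same exponent as sparse ones.

Several limits remain. If no additional column may be discarded, our bounds leave the exponent between $1/4$ and $3/11$. We do not prove a matching lower bound for the segmentation problem (2). The results concern exact rank and do not cover small dense noise on the clean columns. Finally, the running time is polynomial for fixed $\varepsilon$, but too large for practical use.
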